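# Towards Understanding Overfitting in a ReLU Student: The Exact Height of the Peak

Claude

*Autonomous unpublished manuscript*

## Abstract

Gamma decay, the explicit regularizer associated with batch normalization, has been credited with suppressing a divergence in the generalization error of a ReLU neuron. We show that global minimizers have no such divergence, and we compute the finite peak that they do have. The neuron has no bias and is trained with the square loss on $P$ isotropic Gaussian inputs in dimension $N$, with $P/N\to\alpha$. Its teacher is linear, with Gaussian noise of variance $S>0$. Let $\theta\in(0,\pi/2)$ solve $\tan\theta-\theta=S(\pi+\theta)$. First, the interpolation threshold is $\alpha_c=2\pi/(\pi+\theta)$, strictly below the load $2$ at which a divergence was predicted. Second, we obtain the exact error below this threshold as the decay vanishes. Third, at every load and every decay strength, all global minimizers (those of minimum norm when there is no decay) have error at most $\max\{1,\frac{1+S}{2\cos^2\theta}-S\}+o(1)$, and this constant cannot be lowered. The loss is non-convex, and the proof does not assume replica symmetry.

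## 1 Introduction

Luo et al. (2019) describe batch normalization (BN) as population normalization plus a penalty $\zeta\gamma^2$ on the scale parameter, called gamma decay. They study its effect on generalization in a teacher-student model, where the student uses weight normalization (WN) and a ReLU. This work determines the largest error that can occur in that model.

The inputs are $\mathbf x_j\sim\mathcal N(0,\mathbf I_N)$ and the labels are $y_j=\mathbf w^*\cdot\mathbf x_j+\sqrt S z_j$, where $\|\mathbf w^*\|=1$ and the $z_j$ are independent standard Gaussians. Write $z_+=\max(z,0)$. The training loss and the generalization error are

$$
\ell(\mathbf w)=\frac1P\sum_{j=1}^P\big(y_j-(\mathbf w\cdot\mathbf x_j)_+\big)^2,\qquad
\epsilon(\mathbf w)=\mathbb E_{\mathbf x}\big(\mathbf w^*\cdot\mathbf x-(\mathbf w\cdot\mathbf x)_+\big)^2=\frac{1+\|\mathbf w-\mathbf w^*\|^2}{2}.
\tag{1}
$$

Up to a rescaling of inputs and weights, this is their model, with $\gamma=\|\mathbf w\|$.

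For $\zeta>0$, a **$\zeta$-solution** is a global minimizer of $\ell+\zeta\gamma^2$. For $\zeta=0$, it is a global minimizer of $\ell$ of minimum norm. Throughout, $S>0$ is fixed and $P/N\to\alpha\in(0,\infty)$. We write w.h.p. for "with probability tending to one".

Without decay, the zero-temperature replica calculation of Luo et al. gives

$$
\epsilon=1-\frac\alpha4+\frac{\alpha S}{2(2-\alpha)},\qquad \alpha<2,
\tag{2}
$$

which diverges at $\alpha=2$. They leave the error with gamma decay as an open problem.

### 1.1 Overview of Results

The function $(\tan\theta-\theta)/(\pi+\theta)$ increases from $0$ to $\infty$ on $(0,\pi/2)$. We may therefore define $\theta$, $\alpha_c$ and $\epsilon_c$ by

$$
\tan\theta-\theta=S(\pi+\theta),\qquad
\alpha_c=\frac{2\pi}{\pi+\theta}\in\Big(\frac43,2\Big),\qquad
\epsilon_c=\frac{1+S}{2\cos^2\theta}-S .
\tag{3}
$$

- First, the student can interpolate up to load $\alpha_c$ and no further. Below $\alpha_c$ we find its limiting error as $\zeta\to0$ (Theorem 1). This curve replaces Eqn. (2), and it ends at the finite value $\epsilon_c$.

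- Second, no load and no decay strength gives a $\zeta$-solution an error above $\max\{1,\epsilon_c\}+o(1)$, and a matching lower bound holds (Theorem 2). This is the main result. It includes all loads above $\alpha_c$, where the training problem is non-convex even without decay.

- Third, the upper bound is proved without computing the optimal loss. We show that any student with a larger error can be replaced by a shorter one that fits at least as well (Sec. 3). The main step is a set of inequalities for the Parisi equation that hold for every pattern of replica symmetry breaking.

The results concern global minimizers of WN with gamma decay. They make no claim about the iterates of SGD or about mini-batch BN itself. We determine the supremum of the error over $(\alpha,\zeta)$, but not its value at each pair.

### 1.2 Related Work

**Linear Students.** The error of unregularized least squares diverges at $\alpha=1$, and a ridge penalty removes the divergence (Krogh & Hertz, 1992; Advani & Saxe, 2017; Hastie et al., 2022). Eqn. (2) predicts the same behavior for a ReLU student at twice the load.

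**Interpolation by a ReLU.** Perceptron capacity goes back to Cover (1965) and Gardner (1988). Stojnic (2013) derived it from the inequality of Gordon (1985), and we follow that method for Theorem 1. Schönsberg et al. (2021) computed the capacity of threshold-linear units with independent targets by replicas. Their equations give $4/3$ at zero threshold, infinite gain and half activity, which is our limit as $S\to\infty$. Zhou et al. (2023) and Lai et al. (2026) use the fact that ReLU interpolation is a convex problem, and the loss in Eqn. (6) below appears in the former. This convexity is unavailable above the threshold.

**Non-convex Losses.** Vilucchio et al. (2025) prove replica-symmetric formulas for weakly convex losses under a stability condition. Montanari & Saeed (2026) locate the minimizers of smooth losses at large enough load. The loss in Eqn. (1) has a concave kink for every positive label, so it is neither smooth nor weakly convex. Montanari & Zhou (2026) give predictions under replica symmetry breaking. OpenAI (2026) proves a variational formula for the spherical perceptron with a bounded continuous potential, which we do not use.

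Our Proposition 3 is an application of the cavity method (Aizenman et al., 2003), the identities of Ghirlanda & Guerra (1998), and ultrametricity (Panchenko, 2013a). The new ingredients are Propositions 4–6, which turn this comparison into a sharp bound on where the minimizers lie.

## 2 A Geometric Interpretation of the ReLU Student

Appendix A lists the notation, and Appendix B contains all proofs.

**Excess Loss.** We have $(y-z_+)^2=\min(y,0)^2+f_y(z-y_+)$, where

$$
f_y(v)=\begin{cases}\max(v,-y)^2,&y>0,\\ v_+^2+2|y|v_+,&y\le0.\end{cases}
$$

We call the average of the $f_{y_j}$ terms the excess loss. It differs from $\ell$ by a constant. An **interpolator** has zero excess loss: it fits positive labels exactly and has $\mathbf w\cdot\mathbf x_j\le0$ on the other samples. Note that $f_y(rv)$ is nondecreasing in $r\ge0$, and that

$$
|f_y(v)-f_y(v')|\le|v-v'|\,(2|y|+|v|+|v'|).
\tag{4}
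$$

**Order Parameters.** Write $\mathbf w=m\mathbf w^*+q\mathbf u$, where $q\ge0$ and $\mathbf u\perp\mathbf w^*$ is a unit vector. For $q>0$ put $a=1/q$ and $b=m/q$. Then

$$
\gamma^2=\frac{1+b^2}{a^2},\qquad \|\mathbf w-\mathbf w^*\|^2=\frac{1+(b-a)^2}{a^2}.
$$

The boundary $a=0$ represents students of infinite norm.

Let $t_j=\mathbf w^*\cdot\mathbf x_j$, and let $\mathbf g_j\in\mathbb R^{N-1}$ be the part of $\mathbf x_j$ orthogonal to $\mathbf w^*$. For $a\ge0$ and $r>0$ define

$$
H_N(a,b,r)=\min_{\|\mathbf u\|=1}\frac1P\sum_{j}f_{y_j}\Big(r\big(\mathbf g_j\cdot\mathbf u+bt_j-a(y_j)_+\big)\Big).
\tag{5}
$$

This is nondecreasing in $r$, and $H_N(a,b,1/a)$ is the least excess loss among students with order parameters $(a,b)$.

Let $\mathbf G$ be the matrix with rows $\mathbf g_j$. W.h.p. $\|\mathbf G\|_{\rm op}$, $\|\mathbf t\|$ and $\|\mathbf y\|$ are at most $C\sqrt P$. On this event $\sqrt\ell$ is Lipschitz in $\mathbf w$, and by Eqn. (4), $H_N(\cdot,\cdot,r)$ is Lipschitz on bounded sets. The constants do not depend on $N$.

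**Distance to Interpolation.** Put $\sigma^2=1+S$ and $\kappa^2=S/\sigma^2$. A single sample satisfies $t=y/\sigma^2+\kappa\tau$, where $\tau$ is a standard Gaussian independent of $y$. With another independent standard Gaussian $g$, define

$$
\Delta(a,b)=\mathbb E\big[(g+bt-ay)^2\mathbf 1_{y>0}+(g+bt)_+^2\mathbf 1_{y\le0}\big].
\tag{6}
$$

**Proposition 1.** *We have $\Delta(a,b)=(\sigma^2a-b)^2/(2\sigma^2)+J(b)$, where*

$$
J(b)=\tfrac12(1+\kappa^2b^2)+\mathbb E\big[(g+bt)_+^2\mathbf 1_{y\le0}\big]
$$

*is strictly convex and is minimized at some $b_c>0$. The minimum of $\Delta$ is $1/\alpha_c$. It is attained only at $(b_c/\sigma^2,b_c)$, where $m=\sigma^2$, $\gamma=\sigma/\cos\theta$ and $\epsilon=\epsilon_c$.*

**Proposition 2.** *Fix $a\ge0$ and $b\in\mathbb R$.*

1. *If $\alpha\Delta(a,b)>1$ and $r>0$, then there is $e_0>0$ such that $H_N(a,b,r)>e_0$ w.h.p.*
2. *If $\alpha\Delta(a,b)<1$ and $a>0$, then w.h.p. there is an interpolator of norm at most $\sqrt{1+b^2}/a$.*

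## 3 Optimization with Regularization

When it cannot interpolate, the student may give up on any set of positive labels by making their pre-activations negative. We control this combinatorial choice by comparing two optimal losses without evaluating either of them.

### 3.1 A Comparison Principle

Let $\mu:[0,1]\to[0,\infty)$ be a nondecreasing step function. Let $V\ge0$ have at most quadratic growth. Set $\Phi(1,\cdot)=V$. Whenever $\mu=\mu_0$ on $[s,s')$, set

$$
\Phi(s,x)=-\frac1{\mu_0}\log\mathbb E\exp\big(-\mu_0\Phi(s',x+\sqrt{s'-s}\,g)\big),
\tag{7}
$$

read as a plain expectation if $\mu_0=0$. Between the jumps of $\mu$, this solves the Parisi equation $\Phi_s+\frac12\Phi_{xx}-\frac\mu2\Phi_x^2=0$.

Write $\mathcal P_\mu V=\Phi(0,\cdot)$. The map $\mathcal P_\mu$ is monotone and commutes with translations and with adding constants. By Jensen's inequality, $0\le\mathcal P_\mu V(x)\le\mathbb EV(x+g)$.

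A **potential** is a function $V(\omega,x)\ge0$ of a random mark $\omega$ that is $C^1$ in $x$ and satisfies

$$
V(\omega,0)\le M(\omega)^2,\qquad |V_x(\omega,x)|\le C(M(\omega)+|x|),\qquad \mathbb EM^4<\infty.
$$

For i.i.d. marks independent of $\mathbf G$, put $e_N(V)=\min_{\|\mathbf u\|=1}\frac1P\sum_jV(\omega_j,\mathbf g_j\cdot\mathbf u)$.

**Proposition 3.** *For every potential, $\mathbb E|e_N(V)-\mathbb Ee_N(V)|\to0$. Suppose that two potentials and a constant $c$ satisfy*

$$
\mathbb E_\omega[\mathcal P_\mu V_1(\omega,0)]\le\mathbb E_\omega[\mathcal P_\mu V_0(\omega,0)]+c\quad\text{for every }\mu.
$$

*Then $\limsup_N\big(\mathbb Ee_N(V_1)-\mathbb Ee_N(V_0)\big)\le c$.*

### 3.2 Shrinking a Student

Fix $r,\delta>0$. Smooth the loss by setting $V_y(x)=\mathbb Ef_y(r(x+\sqrt\delta g))$. Put

$$
g_\delta=\sqrt{1+\delta}\,g,\qquad A=2r^2,\qquad K=\Big(\frac1A+\int_0^1\mu\Big)^{-1},\qquad \Psi(a,b)=\mathbb E\big[\mathcal P_\mu V_y(bt-ay_+)\big].
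$$

Define a remainder $\rho_y$ by

$$
\mathcal P_\mu V_y(x)=\rho_y(x)+\frac K2\cdot\begin{cases}\mathbb E(x+g_\delta)^2,&y>0,\\ \mathbb E(x+g_\delta)_+^2,&y\le0.\end{cases}
$$

If $\Delta_\delta$ denotes Eqn. (6) with $g_\delta$ in place of $g$, then

$$
\Psi(a,b)=\frac K2\Delta_\delta(a,b)+\mathbb E\rho_y(bt-ay_+).
\tag{8}
$$

The first term is the interpolation functional of Sec. 2. The next result controls the second term for all $\mu$ at once.

**Proposition 4.** *For every $\mu$, $r$ and $\delta$:*

1. *If $y>0$, then $\rho_y$ is concave and nondecreasing.*
2. *If $y\le0$, then $k_y(x)=\rho_y'(x)/\mathbb E(x+g_\delta)_+$ is nonnegative, nonincreasing in $x$, and nondecreasing in $|y|$.*

Put $D_*=\max\{1,2\epsilon_c-1\}$. Call a point $(a,b)$ with $a\ge0$ **bad** if $1+(b-a)^2>D_*a^2$. For $a>0$ this says that $\epsilon>\max\{1,\epsilon_c\}$.

**Proposition 5.** *For every bad $(a,b)$ there is a point $(a',b')$ with*

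$$
a'>a,\qquad \frac{1+b'^2}{a'^2}<\frac{1+b^2}{a^2}\in(0,\infty],\qquad \Delta(a',b')<\Delta(a,b).
$$

*Moreover, there are $c_0,\delta_0>0$ such that $\Psi(a',b')\le\Psi(a,b)-c_0K$ for all $\mu$, all $r$ and all $\delta\le\delta_0$.*

The gain $c_0K$ can be arbitrarily small, since $\mu$ is arbitrary. However, a small $K$ also forces $\Psi$ to be small. This yields a strict improvement whenever interpolation fails.

**Proposition 6.** *Let $(a,b)$ be bad with $\alpha\Delta(a,b)>1$. Take $(a',b')$ from Proposition 5 and $r=1/a'$. Then there is $c_1>0$ such that w.h.p.*

$$
H_N(a',b',r)\le H_N(a,b,r)-c_1 .
$$

## 4 Generalization Analysis

### 4.1 Generalization Error below Capacity

Consider the following equations in $(\gamma,m)$, with $|m|<\gamma$ and $\varphi=\arccos\frac{m}{\sigma\gamma}$:

$$
m=\frac\alpha2\Big(1+\frac{\gamma\sin\varphi}{\pi\sigma}\Big),\qquad
\gamma^2\Big(\frac2\alpha-1-\frac\varphi\pi\Big)=1+S-m .
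\tag{9}
$$

**Theorem 1.** *An interpolator exists w.h.p. if $\alpha<\alpha_c$, and w.h.p. none exists if $\alpha>\alpha_c$.*

*For $\alpha<\alpha_c$, Eqn. (9) has a unique solution $(\gamma_\alpha,m_\alpha)$ of smallest $\gamma$. Put $\epsilon_\alpha=1+\gamma_\alpha^2/2-m_\alpha$. For every $\eta>0$ there is $\zeta_0>0$ such that, w.h.p., all $\zeta$-solutions with $0\le\zeta\le\zeta_0$ satisfy $|\epsilon(\mathbf w)-\epsilon_\alpha|\le\eta$. Finally, $\epsilon_\alpha\to\epsilon_c$ as $\alpha\uparrow\alpha_c$.*

Deleting the two terms that contain $\varphi$ in Eqn. (9) gives $m=\alpha/2$ and $\gamma^2=\alpha/2+\alpha S/(2-\alpha)$, which is exactly Eqn. (2). These terms come from the constraints $\mathbf w\cdot\mathbf x_j\le0$ on the negative labels. The earlier calculation replaces the contribution of those samples by a constant, and so loses the constraints.

### 4.2 The Height of the Peak

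Call $\mathbf w$ **efficient** if every vector of smaller norm has strictly larger training loss. Every $\zeta$-solution is efficient, even when $\zeta\ge0$ is chosen from the data.

**Theorem 2.** *Let $S>0$ and $\eta>0$.*

1. *For every $\alpha\in(0,\infty)$, w.h.p. all efficient vectors satisfy $\epsilon(\mathbf w)\le\max\{1,\epsilon_c\}+\eta$.*
2. *There are $\alpha,\zeta>0$ such that w.h.p. all $\zeta$-solutions satisfy $\epsilon(\mathbf w)\ge\max\{1,\epsilon_c\}-\eta$.*

The value $1$ is the error of the zero vector. Several consequences follow from Eqn. (3).

**A Critical Noise.** We have $\epsilon_c\le1$ exactly when $\theta\le\pi/4$, that is, when

$$
S\le\frac{4-\pi}{5\pi}\approx0.055 .
$$

At such noise levels a $\zeta$-solution is asymptotically never worse than the zero vector, at any load.

**Small and Large Noise.** As $S\to0$, we have $\theta\sim(3\pi S)^{1/3}$ and $\epsilon_c-\frac12\sim\frac12(3\pi S)^{2/3}$. As $S\to\infty$, we have $\alpha_c\to4/3$ and $\epsilon_c\sim\frac{9\pi^2}8S^3$.

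**Comparison with Eqn. (2).** For the noise $S=1/4$ used by Luo et al., $\alpha_c\approx1.465$ and $\epsilon_c\approx3.45$. Eqn. (2) gives about $0.98$ at this load. It is thus too low at the true threshold, and too high by an unbounded factor as $\alpha\uparrow2$.

## 5 Conclusions

For a noisy linear teacher and Gaussian inputs, the overfitting that gamma decay can remove from a globally optimal ReLU student is bounded uniformly in the load. The worst error over all loads and decay strengths is exactly $\max\{1,\epsilon_c\}$, and $\epsilon_c$ is approached at the interpolation threshold $\alpha_c<2$. The full error curve at fixed $\zeta>0$ or above $\alpha_c$ is not determined here. It would also be interesting to know whether the local minima found by SGD obey a similar bound.

# Appendices

## A Notations

| Symbol | Meaning |
|---|---|
| $N,P,\alpha$ | dimension, sample size, limiting load |
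| $S,\sigma^2,\kappa^2$ | noise variance, $1+S$, $S/(1+S)$ |
| $\gamma,m,q$ | norm of the student, its component along the teacher, norm of the rest |
| $a,b$ | $1/q$, $m/q$ |
| $f_y,H_N$ | excess loss of a sample, constrained optimal excess loss |
| $\Delta,J$ | distance to interpolation, its minimum over $a\in\mathbb R$ |
| $\mu,\mathcal P_\mu,K$ | Parisi order parameter, solution map, effective curvature |
| $g,\tau$ | independent standard Gaussians |

## B Proof of Results

### B.1 Proof of Proposition 1

The square $(g+bt-ay)^2$ is unchanged when $(g,t,y)$ changes sign, so the event $y>0$ carries half of its mean. Substituting $t=y/\sigma^2+\kappa\tau$ gives the formula for $\Delta$. The function $J$ is strictly convex and coercive, and

$$
J'(b)=\kappa^2b+2\,\mathbb E\big[t\,(g+bt)_+\mathbf 1_{y\le0}\big].
\tag{10}
$$

Thus $J'(0)<0$ and $b_c>0$.

For standard Gaussians $Z,Y$ with correlation $\cos\varphi$, polar coordinates give

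$$
\mathbb E[Z_+^2\mathbf 1_{Y\le0}]=\frac1\pi\int_0^\varphi\sin^2v\,dv=\frac{\varphi-\sin\varphi\cos\varphi}{2\pi}.
\tag{11}
$$

The correlation of $g+bt$ with $y$ is $\cos\varphi=b/(\sigma\sqrt{1+b^2})=m/(\sigma\gamma)$. Hence $1+b^2=(1-\sigma^2\cos^2\varphi)^{-1}$ and $1+\kappa^2b^2=(1+b^2)\sin^2\varphi$. With $T=\tan\varphi$,

$$
2\pi J=\frac{\pi\sin^2\varphi+\varphi-\sin\varphi\cos\varphi}{1-\sigma^2\cos^2\varphi}=\frac{\pi T^2+\varphi(1+T^2)-T}{T^2-S}.
$$

At $b_c$ we have $\varphi\in(0,\pi/2)$, and the first ratio is stationary in $\varphi$. It therefore equals the ratio of the derivatives of its numerator and denominator, which is $(\pi+T)/\sigma^2$. Equating this with the second ratio gives

$$
(1+T^2)\big(T-\varphi-S(\pi+\varphi)\big)=0 .
$$

So $\varphi=\theta$ and $2\pi J(b_c)=(\pi+\tan\theta)/\sigma^2=\pi+\theta$. At the minimizer, $m=b/a=\sigma^2$ and $\gamma=m/(\sigma\cos\theta)=\sigma/\cos\theta$. Finally, $\epsilon=1+\gamma^2/2-m=\epsilon_c$. ∎

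### B.2 Proof of Proposition 2

We use Gordon's (1985) comparison in the following form. Let $\mathbf G$, $\mathbf g$, $\mathbf h$, $g_0$ have independent standard Gaussian entries. Let $i\mapsto\mathbf u_i$ be a continuous map from a compact set to unit vectors, and let $\phi$ be continuous. Then

$$
g_0+\min_i\max_{\|\boldsymbol\lambda\|=1}\big[\boldsymbol\lambda\cdot\mathbf G\mathbf u_i+\phi(i,\boldsymbol\lambda)\big]
\quad\text{stochastically dominates}\quad
\min_i\max_{\|\boldsymbol\lambda\|=1}\big[\mathbf g\cdot\boldsymbol\lambda+\mathbf h\cdot\mathbf u_i+\phi(i,\boldsymbol\lambda)\big].
$$

His hypotheses hold because the covariances differ by $(1-\boldsymbol\lambda\cdot\boldsymbol\lambda')(1-\mathbf u_i\cdot\mathbf u_{i'})$, which is nonnegative and vanishes for $i=i'$. We apply it conditionally on the labels and on $d_j=bt_j-a(y_j)_+$.

**Part 1.** As $k\uparrow\infty$, the quantity $\min_\xi[(g+d-\xi)^2+kf_y(r\xi)]$ increases to the squared distance from $g+d$ to the zero set of $f_y$. That squared distance has mean $\Delta(a,b)$. Choose $k$ so that the minimum has mean $\Delta'>1/\alpha$. Then choose $e_0>0$ with $\Delta'-ke_0>1/\alpha$.

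Let $\mathcal Z=\{\boldsymbol\xi:\sum_jf_{y_j}(r\xi_j)\le e_0P\}$. The law of large numbers gives

$$
\operatorname{dist}(\mathbf g+\mathbf d,\mathcal Z)^2\ge P(\Delta'-ke_0-o(1)).
$$

Apply the comparison with $i=(\mathbf u,\boldsymbol\xi)$, exhausting $\mathcal Z$ by compact sets. It shows that $g_0+\min_{\mathbf u}\operatorname{dist}(\mathbf G\mathbf u+\mathbf d,\mathcal Z)$ dominates $\operatorname{dist}(\mathbf g+\mathbf d,\mathcal Z)-\|\mathbf h\|$. The latter is at least $c\sqrt N$ w.h.p., for some $c>0$. So w.h.p. no unit $\mathbf u$ has $\mathbf G\mathbf u+\mathbf d\in\mathcal Z$.

**Part 2.** Let $\mathcal C$ be the cone of vectors $\boldsymbol\xi$ with $\xi_j=0$ when $y_j>0$ and $\xi_j\le0$ otherwise. Suppose that $\mathbf G\mathbf u+\mathbf d\notin\mathcal C$ for all $\|\mathbf u\|\le1$. By strict separation, some unit vector $\boldsymbol\lambda$ in the polar cone satisfies $\|\mathbf G^{\mathsf T}\boldsymbol\lambda\|-\boldsymbol\lambda\cdot\mathbf d<0$.

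Apply the comparison to $\mathbf G^{\mathsf T}$. The minimum of this expression over such $\boldsymbol\lambda$, plus $g_0$, dominates

$$
\|\mathbf h\|-\operatorname{dist}(\mathbf d-\mathbf g,\mathcal C)=\sqrt N\big(1-\sqrt{\alpha\Delta(a,b)}+o(1)\big).
$$

Hence w.h.p. no such $\boldsymbol\lambda$ exists, and some $\|\mathbf u\|\le1$ has $\mathbf G\mathbf u+\mathbf d\in\mathcal C$. Then $(b\mathbf w^*+\mathbf u)/a$ is the required interpolator. ∎

### B.3 Proof of Proposition 3

We use three published results. The overlaps are the inner products $\mathbf u^i\cdot\mathbf u^{i'}$ of independent samples from a Gibbs measure.

**(P1)** (Panchenko, 2013b, Theorem 3.2.) Let $Y=\sum_{p\ge1}2^{-p}\vartheta_pY_p$, where the $Y_p$ are independent centered Gaussian fields with covariance $(\mathbf u\cdot\mathbf u')^p$. Add $s_NY$ to an independent random Hamiltonian, and let $Z$ be the resulting partition function. Suppose that $s_N\to\infty$ and that $\mathbb E|\log Z-\mathbb E\log Z|=o(s_N^2)$ uniformly over $\vartheta_p\in[0,3]$. Then the error in each Ghirlanda–Guerra identity tends to zero on average over i.i.d. $\vartheta_p$ uniform on $[1,2]$. The theorem is written for the hypercube. Its proof uses only that self-overlaps equal one, and it applies unchanged on the sphere.

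**(P2)** (Panchenko, 2013a; 2013b, Theorems 2.13–2.17.) A limiting overlap array that satisfies these identities is, off the diagonal, a limit in law of the overlap arrays of finite Ruelle cascades with overlaps in $[0,1]$.

**(P3)** (Panchenko, 2013b, Theorem 2.9.) Consider such a cascade, with weights $v_i$, overlap distribution function $\nu$ and largest overlap $\bar q$. Let $(g_i)$ be the Gaussian field whose covariance is the overlap. Then

$$
-\frac1\beta\,\mathbb E\log\sum_iv_i\,\mathbb E_g\,e^{-\beta V(g_i+\sqrt{1-\bar q}\,g)}=\mathcal P_{\beta\nu}V(0).
$$

**Positive temperature.** Using the uniform probability measure on the sphere, put

$$
F_N(V)=-\frac1{\beta P}\log\int\exp\Big(-\beta\sum_jV(\omega_j,\mathbf g_j\cdot\mathbf u)\Big)d\mathbf u .
$$

The objective defining $e_N$ has Lipschitz constant at most $L_N=C\|\mathbf G\|_{\rm op}(\|\mathbf M\|+\|\mathbf G\|_{\rm op})/P$, where $\mathbf M=(M(\omega_j))_j$. The mean of $L_N$ is bounded. A cap of radius $1/\beta\le1$ has measure at least $(3\beta)^{-N}$. Therefore

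$$
0\le F_N(V)-e_N(V)\le\frac{L_N}\beta+\frac{N\log(3\beta)}{\beta P}.
\tag{12}
$$

It suffices to prove both assertions for $F_N$ at each fixed $\beta$.

Let $\langle\cdot\rangle$ be any random probability measure on the sphere that is independent of a fresh sample $(\omega,\mathbf g)$. Put $W=\langle e^{-\beta V(\omega,\mathbf g\cdot\mathbf u)}\rangle\in(0,1]$. Jensen's inequality gives

$$
\mathbb E(\log W)^2\le\beta^2\,\mathbb EV(\omega,g)^2<\infty .
\tag{13}
$$

Adding one sample changes the log partition function by such a term $\log W$. The Efron–Stein inequality thus bounds its variance by $O(N)$, which proves concentration.

**One sample at a time.** Add the perturbation in (P1) with $s_N=N^{1/3}$. By Jensen's inequality, this changes $\mathbb EF_N$ by $O(s_N^2/N)=o(1)$.

Let $\langle\cdot\rangle_k$ be the perturbed Gibbs measure in which samples $j<k$ carry $V_1$, samples $j>k$ carry $V_0$, and sample $k$ is omitted. Efron–Stein, together with the Gaussian Poincaré inequality for $Y$, bounds the variance of its log partition function by $O(N+s_N^2)$, uniformly in $k$. So (P1) applies along every sequence $k=k_N$.

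Put $T_k(V)=-\beta^{-1}\mathbb E\log\langle e^{-\beta V(\omega,\mathbf g\cdot\mathbf u)}\rangle_k$ at fixed $\vartheta$. It is bounded by Eqn. (13). Telescoping gives

$$
\mathbb EF_N(V_1)-\mathbb EF_N(V_0)=\frac1P\sum_{k=1}^P\mathbb E_\vartheta\big[T_k(V_1)-T_k(V_0)\big]+o(1).
$$

Suppose that the limit superior exceeds $c$. Then there are $\eta>0$, a subsequence and indices $k_N$ such that

$$
T_{k_N}(V_1)-T_{k_N}(V_0)\ge c+\eta
\tag{14}
$$

on a set of $\vartheta$ whose probability is bounded away from zero. By (P1) and a diagonal argument, we can choose $\vartheta_N$ in this set so that all the identities hold asymptotically. Pass to a further subsequence on which the overlap array converges in law.

**Cascades.** Each moment $\mathbb EW^l$ is the mean of a bounded continuous function of the overlaps of $l$ samples. That function is $\mathbb E\prod_{i\le l}e^{-\beta V(\omega,G_i)}$, where $(G_i)$ is Gaussian with these covariances and unit variances. The same formula gives the moments of the cascade sum in (P3).

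Take the approximating cascades from (P2), with distribution functions $\nu_n$. Then $W$ and the cascade sums have the same limiting moments, and hence the same limiting law on $[0,1]$. The bound (13) holds for both, so their logarithms are uniformly integrable. For $V=V_0$ and $V=V_1$ we obtain

$$
\lim_NT_{k_N}(V)=\lim_n\mathbb E_\omega[\mathcal P_{\beta\nu_n}V(\omega,0)].
$$

The hypothesis now contradicts Eqn. (14). ∎

### B.4 Proof of Proposition 4

**Quadratic terms.** For any $A_0>0$ put $K_{A_0}(s)=(1/A_0+\int_s^1\mu)^{-1}$. Suppose that $\Phi(s',x)=K'x^2/2+\phi(x)$ in Eqn. (7). Let $h=s'-s$ and $p=(1+\mu_0K'h)^{-1}$. Completing the square gives

$$
\Phi(s,x)=\frac{pK'x^2}2-\frac{\log p}{2\mu_0}-\frac1{\mu_0}\log\mathbb E\exp\big(-\mu_0\phi(px+\sqrt{ph}\,g)\big),
$$

with the obvious limit when $\mu_0=0$. A mixture of log-convex functions is log-convex. So the last term is concave if $\phi$ is concave, and it is nondecreasing if $\phi$ is nondecreasing.

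By induction, each of these two properties passes from $V-A_0x^2/2$ to $\Phi(s,\cdot)-K_{A_0}(s)x^2/2$. Taking $\phi$ constant also gives

$$
\mathcal P_\mu\Big[\frac{A_0x^2}2\Big]=\frac{K_{A_0}(0)x^2}2+\frac12\int_0^1K_{A_0}(s)\,ds .
\tag{15}
$$

**Part 1.** For $y>0$ we have $f_y(v)-v^2=(y^2-v^2)\mathbf 1_{v<-y}$, which is concave and nondecreasing. So is $V_y-Ax^2/2$. The claim follows from the preceding paragraph.

**Part 2.** Let $y\le0$ and $U=\Phi_x$. Put $\psi(s,x)=\mathbb E(x+\sqrt{1+\delta-s}\,g)_+$. This function is positive, convex and log-concave in $x$. It satisfies $0\le\psi_x\le1$ and $\psi_s+\frac12\psi_{xx}=0$. The terminal condition is

$$
U(1,\cdot)=A\,\psi(1,\cdot)+2|y|r\,\psi_x(1,\cdot).
\tag{16}
$$

Thus $V_y$ is convex and nondecreasing, with bounded second derivative. Eqn. (7) preserves monotonicity. It preserves convexity because a convolution of log-concave functions is log-concave. It preserves an upper bound on the second derivative by the first paragraph. Hence

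$$
U\ge0,\qquad 0\le U_x\le C,\qquad U\le C(1+|x|).
$$

By Eqn. (7), $U$ and $U_x$ are continuous on $[0,1]\times\mathbb R$ and smooth on each interval $[s,s')$ where $\mu$ is constant. With $\mathcal A=\partial_s+\frac12\partial_{xx}-\mu U\partial_x$, we have $\mathcal AU=0$ and $\mathcal AU_x=\mu U_x^2$.

We use the following maximum principle. Let $D$ have the same continuity and smoothness, with $D\le C(1+|x|)$ and $D(1,\cdot)\le0$. If $\mathcal AD\ge0$ wherever $D>0$, then $D\le0$.

To prove it, choose $L$ so large that $E=e^{L(1-s)}(1+x^2)$ satisfies $\mathcal AE<0$. If $D-\eta E$ were positive somewhere for some $\eta>0$, it would attain a positive maximum at a time $s<1$. At that point $\mathcal A(D-\eta E)\le0$, using the right derivative in $s$. But $D>0$ there, so $\mathcal A(D-\eta E)>0$, a contradiction.

We apply this principle three times.

*(a) Nonnegativity.* Let $D=K_A\psi-U$. Then $D(1,\cdot)\le0$ by Eqn. (16). Since $K_A'=\mu K_A^2$,

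$$
\mathcal AD=\mu K_A(K_A\psi-U\psi_x)\ge\mu K_AD .
$$

So $U\ge K_A\psi$.

*(b) Monotonicity in $x$.* Let $\chi=\psi_x/\psi>0$. Then $\chi_x\le0$ and $\chi_s+\frac12\chi_{xx}+\chi\chi_x=0$. Put $D=U_x-\chi U=\psi\,(U/\psi)_x$, which is at most $C$. By Eqn. (16), $U/\psi=A+2|y|r\chi$ at $s=1$, so $D(1,\cdot)\le0$.

A direct calculation gives $\mathcal A(\chi U)=\chi_xD-\mu U^2\chi_x$. Using $\chi^2+\chi_x=\psi_{xx}/\psi$, we get

$$
\mathcal AD=\big[\mu(U_x+\chi U)-\chi_x\big]D+\mu U^2\frac{\psi_{xx}}\psi .
$$

The bracket and the last term are nonnegative. So $D\le0$, and $U/\psi$ is nonincreasing in $x$.

*(c) Monotonicity in $|y|$.* Let $\tilde U$ correspond to a label $\tilde y\le y$, and put $D=U-\tilde U$. Then $D(1,\cdot)\le0$ and $\mathcal AD=\mu\tilde U_xD$. So $U\le\tilde U$.

Since $k_y=U(0,\cdot)/\psi(0,\cdot)-K$, Part 2 follows. ∎

### B.5 Proof of Proposition 5

Write $\mathcal R(a,b)=\mathbb E\rho_y(bt-ay_+)$. We will choose $(a',b')$ so that $\Delta$ strictly decreases and $\mathcal R$ does not increase for small $\delta$. Since $\Delta_\delta\to\Delta$, Eqn. (8) then gives the last assertion with $c_0=\frac14(\Delta(a,b)-\Delta(a',b'))$.

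The argument of $\rho_y$ is

$$
b\kappa\tau-(\sigma^2a-b)\frac y{\sigma^2}\quad\text{if }y>0,\qquad\qquad b\kappa\tau+\frac{by}{\sigma^2}\quad\text{if }y\le0 .
\tag{17}
$$

By Proposition 4, every $\rho_y$ is nondecreasing.

**Case 1: $b<0$.** Take $(a',b')=(a+2|b|/\sigma^2,|b|)$. The norm decreases, and $\sigma^2a-b$ is unchanged. After replacing $\tau$ by $-\tau$, the argument (17) is unchanged for $y>0$ and strictly smaller for $y<0$. So $\Delta$ strictly decreases and $\mathcal R$ does not increase.

**Case 2: $b>\sigma^2a$.** Take $(a',b')=(b/\sigma^2,b)$. The norm decreases, and $\Delta$ strictly decreases by Proposition 1. The argument (17) decreases for $y>0$ and is unchanged otherwise. So $\mathcal R$ does not increase.

**Case 3: $0\le b\le\sigma^2a$.** We first show that $b<b_c$, and that $1+b^2>\sigma^2ab$. Both are clear if $a=0$, since then $b=0$. Otherwise $0\le m\le\sigma^2$, and badness says that $(m-1)^2+q^2>D_*$.

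Put $q_c=\sigma^2/b_c$. If $b\ge b_c$, then $(m,q)$ lies in the triangle with vertices $(0,0)$, $(\sigma^2,0)$ and $(\sigma^2,q_c)$. Their squared distances from $(1,0)$ are $1$, $S^2$ and $S^2+q_c^2=2\epsilon_c-1$. All are at most $D_*$, which contradicts badness by convexity.

If $1+b^2\le\sigma^2ab$, then $m^2+q^2\le\sigma^2m$. This gives

$$
(m-1)^2+q^2\le1+(S-1)m\le\max\{1,S^2\}\le D_*,
$$

again a contradiction.

Now take $(a',b')=(a+h/\sigma^2,b+h)$ with $h>0$ small and $b'<b_c$. The norm decreases. This is clear for $a=0$. For $a>0$, the derivative in $h$ of the logarithm of the squared norm is $2b/(1+b^2)-2/(\sigma^2a)<0$. Also $\sigma^2a-b$ is unchanged and $J$ strictly decreases, so $\Delta$ strictly decreases.

*Positive labels.* In distribution, the change adds independent centered Gaussian noise to the argument (17). Since $\rho_y$ is concave, the contribution to $\mathcal R$ does not increase.

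*Negative labels.* Write $\psi=\psi(0,\cdot)$ as in B.4. For $\tilde b\in[b,b']$ put $n(y)=\mathbb E[t\,\psi(\tilde bt)\mid y]$. Since $k_y$ is nonincreasing and $\tilde b\ge0$, we have $t\,k_y(\tilde bt)\le t\,k_y(0)$ for every $t$. Thus

$$
\frac d{d\tilde b}\,\mathbb E\big[\rho_y(\tilde bt)\mathbf 1_{y\le0}\big]
=\mathbb E\big[t\,\psi(\tilde bt)\,k_y(\tilde bt)\mathbf 1_{y\le0}\big]
\le\mathbb E\big[n(y)\,k_y(0)\mathbf 1_{y\le0}\big].
\tag{18}
$$

Differentiation is justified because convexity gives $0\le U(0,x)\le\mathcal P_\mu V_y(x+1)\le C(1+x^2+y^2)$.

We have $J'<0$ on $[b,b']$. By Eqn. (10), $\mathbb E[t(g+\tilde bt)_+\mathbf 1_{y\le0}]<0$ on this compact interval. By continuity, $\mathbb E[n(y)\mathbf 1_{y\le0}]<0$ there for all $\delta\le\delta_0$, where $\delta_0$ does not depend on $\mu$ or $r$.

Given $y$, the variable $t$ has law $\mathcal N(y/\sigma^2,\kappa^2)$. So $n(y)$ has the sign of

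$$
\int t\,\psi(\tilde bt)\,e^{-t^2/(2\kappa^2)}e^{ty/S}\,dt,
$$

which is strictly increasing in $y$. Hence there is $y_0\le0$ such that $n\le0$ on $(-\infty,y_0)$ and $n\ge0$ on $(y_0,0]$.

Since $k_y(0)$ is nondecreasing in $|y|$, we get $n(y)k_y(0)\le n(y)k_{y_0}(0)$ for all $y\le0$. The right side of Eqn. (18) is therefore at most $k_{y_0}(0)\,\mathbb E[n(y)\mathbf 1_{y\le0}]\le0$. So $\mathcal R$ does not increase. ∎

### B.6 Proof of Proposition 6

Take $e_0$ from Proposition 2.

**A small $K$ forces a small $\Psi$.** For $\eta_1>0$ we have $f_y(v)\le\eta_1y^2+(1+1/\eta_1)v^2$. With $A_1=(1+1/\eta_1)A$, this gives

$$
V_y(x)\le\eta_1y^2+\frac{A_1}2(x^2+\delta).
$$

Put $K_1=K_{A_1}(0)$, so that $K_1\le(1+1/\eta_1)K$. Since $\mu$ is nondecreasing, $\int_s^1\mu\ge(1-s)\int_0^1\mu$. Hence $K_{A_1}(s)\le\min\{A_1,K_1/(1-s)\}$. For any $\eta_2\in(0,1)$, Eqn. (15) yields

$$
\Psi(a,b)\le\eta_1\sigma^2+\frac{A_1}2(\delta+\eta_2)+\frac{K_1}2\Big(\mathbb E(bt-ay_+)^2+\log\frac1{\eta_2}\Big).
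$$

Choose $\eta_1$ first and then $\eta_2$. For all small $\delta$ and all $\mu$ we obtain $\Psi(a,b)\le e_0/2+C_1K$, with $C_1$ independent of $\delta$ and $\mu$.

Put $c=\min\{1,c_0/C_1\}$. Proposition 5 gives

$$
\Psi(a',b')\le\Psi(a,b)-cC_1K\le(1-c)\Psi(a,b)+\frac{ce_0}2\qquad\text{for every }\mu.
\tag{19}
$$

**Thinning.** Use the mark $(t,y,\xi)$, where $\xi$ is an independent Bernoulli variable of mean $1-c$. Define the potentials

$$
V=V_y(x+bt-ay_+),\qquad V_0=\xi V,\qquad V_1=V_y(x+b't-a'y_+).
$$

They satisfy the required growth bounds by Eqn. (4). Eqn. (19) is the hypothesis of Proposition 3 for $V_1$ and $V_0$, with constant $ce_0/2$. Evaluating the thinned objective at a minimizer for $V$ shows that $\mathbb Ee_N(V_0)\le(1-c)\mathbb Ee_N(V)$. Thus

$$
\mathbb Ee_N(V_1)\le(1-c)\,\mathbb Ee_N(V)+\frac{ce_0}2+o(1).
$$

**Removing the smoothing.** By Eqn. (4), $|V_y(x)-f_y(rx)|\le C\sqrt\delta(1+|x|+|y|)$. Therefore $e_N(V)$ and $e_N(V_1)$ differ from $H_N(a,b,r)$ and $H_N(a',b',r)$ by $O(\sqrt\delta)$ in $L^1$, uniformly in $N$.

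Let $N\to\infty$ and then $\delta\to0$. Both values of $H_N$ concentrate around their means. Since $\liminf\mathbb EH_N(a,b,r)\ge e_0$, we have

$$
\liminf_N\big(\mathbb EH_N(a,b,r)-\mathbb EH_N(a',b',r)\big)\ge\frac{ce_0}2 .
$$

The claim holds with $c_1=ce_0/4$. ∎

### B.7 Proof of Theorem 1

**Capacity.** For $\alpha<\alpha_c$, apply Proposition 2(2) at the minimizer of $\Delta$.

Now let $\alpha>\alpha_c$. An interpolator satisfies $mt_j-y_j=-q\,\mathbf g_j\cdot\mathbf u$ whenever $y_j>0$. Uniformly in $m$,

$$
\frac1P\sum_{y_j>0}(mt_j-y_j)^2=\frac{(m-1)^2+S}2+o(1+m^2).
$$

So w.h.p. every interpolator has $q\ge c\sqrt{1+m^2}$, and its $(a,b)$ lies in a fixed compact set. It also has $H_N(a,b,1)=0$. But $\alpha\Delta>1$ everywhere. Proposition 2(1), Lipschitz continuity and a finite cover show that w.h.p. $H_N(\cdot,\cdot,1)>0$ on that compact set.

**The feasible set.** Define

$$
\mathcal D(m,q)=\mathbb E\big[(mt+qg-y)^2\mathbf 1_{y>0}+(mt+qg)_+^2\mathbf 1_{y\le0}\big],\qquad
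\mathcal F_\alpha=\{(m,q):\sqrt{\alpha\mathcal D(m,q)}\le q\}.
$$

For $q>0$ we have $\mathcal D=q^2\Delta(1/q,m/q)$. The function $\sqrt{\mathcal D}$ is convex, and $\mathcal D\ge S/2$. Hence $\mathcal F_\alpha$ is a closed convex subset of $\{q>0\}$.

For $\alpha<\alpha_c$, the point $(\sigma^2,q_c)$ satisfies the inequality strictly. So strictly feasible points are dense in $\mathcal F_\alpha$. Let $(m_\alpha,q_\alpha)$ be its unique point of least norm, and let $\gamma_\alpha$ be that norm.

By Eqn. (11), the constraint reads $F(\gamma,m)\le0$, where

$$
F=\gamma^2\Big(1+\frac{\varphi-\sin\varphi\cos\varphi}\pi\Big)-2m+\sigma^2-\frac2\alpha(\gamma^2-m^2).
$$

Minimality of $\gamma_\alpha$ forces $F=\partial_mF=0$. Since $\partial_m\varphi=-1/(\sigma\gamma\sin\varphi)$, the condition $\partial_mF=0$ is the first equation in (9). It implies $\gamma^2\sin\varphi\cos\varphi/\pi=2m^2/\alpha-m$, which turns $F=0$ into the second equation.

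Conversely, every solution of (9) has $F=0$ and is feasible. So $(\gamma_\alpha,m_\alpha)$ is the unique solution of smallest $\gamma$.

As $\alpha\uparrow\alpha_c$, the points $(m_\alpha,q_\alpha)$ stay bounded by the norm of $(\sigma^2,q_c)$. Every limit point lies in $\mathcal F_{\alpha_c}=\{(\sigma^2,q_c)\}$. Hence $\epsilon_\alpha\to\epsilon_c$.

**Convergence.** Fix an open neighborhood of $(m_\alpha,q_\alpha)$ on which $|\epsilon-\epsilon_\alpha|\le\eta$. Choose $\bar\gamma>\gamma_\alpha$ close enough to $\gamma_\alpha$ that the following compact set misses $\mathcal F_\alpha$: the points outside this neighborhood with $q\ge0$ and $m^2+q^2\le\bar\gamma^2$.

At each point of this set, the least excess loss exceeds a positive constant w.h.p. For $q>0$ this is Proposition 2(1), and for $q=0$ it is the law of large numbers. By Eqn. (4) and a finite cover, w.h.p. a single constant $c>0$ works on the whole set.

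By Proposition 2(2), w.h.p. there is an interpolator of norm at most $\bar\gamma$. Comparison with it shows that every $\zeta$-solution has norm at most $\bar\gamma$ and excess loss at most $\zeta\bar\gamma^2$. For $\zeta\le\zeta_0=c/(2\bar\gamma^2)$, it must therefore lie in the chosen neighborhood. ∎

### B.8 Proof of Theorem 2

**Part 1.** By Eqn. (1), it suffices to exclude efficient vectors with $\|\mathbf w-\mathbf w^*\|^2\ge D_*+\eta$.

*Students nearly parallel to the teacher.* Suppose that $q\le|m|/B$, where $B$ is a large constant. On each half-line, $\ell(m\mathbf w^*)$ is a quadratic in $m$ whose coefficients converge. This gives, uniformly in $m$,

$$
\ell(m\mathbf w^*)=S+\tfrac12+\tfrac12(m-1)^2+o(1+m^2).
$$

An efficient vector has $\ell(\mathbf w)\le\ell(0)=\sigma^2+o(1)$. Since $\sqrt\ell$ is Lipschitz,

$$
\sqrt{S+\tfrac12+\tfrac12(m-1)^2}\le\sigma+\frac{C|m|}B+o(1+|m|).
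$$

For large $B$ this bounds $|m|$ independently of $B$. It then gives $(m-1)^2+q^2\le1+O(1/B)+o(1)$. Fix $B$ so that w.h.p. this is less than $D_*+\eta$.

*All other students.* Their order parameters lie in

$$
\mathcal Q=\{(a,b):a\ge0,\ |b|\le B,\ 1+(b-a)^2\ge(D_*+\eta)a^2\}.
$$

This set is compact because $D_*+\eta>1$, and all its points are bad. It suffices to show that each $(a,b)\in\mathcal Q$ has a neighborhood that w.h.p. contains the order parameters of no efficient vector.

Take $(a',b')$ from Proposition 5 and put $\gamma'=\sqrt{1+b'^2}/a'$. In a small neighborhood of $(a,b)$, every student has norm greater than $\gamma'$, and its order parameters $(\tilde a,\tilde b)$ satisfy $\tilde a<a'$. This also holds when $a=0$.

If $\alpha\Delta(a,b)\le1$, then $\alpha\Delta(a',b')<1$. By Proposition 2(2), w.h.p. there is an interpolator of norm at most $\gamma'$. So none of these students is efficient.

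If $\alpha\Delta(a,b)>1$, put $r=1/a'$ and take $c_1$ from Proposition 6. Shrink the neighborhood using the Lipschitz bound. W.h.p. every student in it has excess loss at least

$$
H_N(\tilde a,\tilde b,1/\tilde a)\ \ge\ H_N(\tilde a,\tilde b,r)\ \ge\ H_N(a,b,r)-\frac{c_1}2\ >\ H_N(a',b',1/a').
$$

The right side is the excess loss of a student of norm $\gamma'$. Again, none of these students is efficient. A finite cover of $\mathcal Q$ completes the proof of Part 1.

**Part 2.** If $\epsilon_c>1$, apply Theorem 1 with $\alpha$ just below $\alpha_c$ and $\zeta>0$ small. If $\epsilon_c\le1$, take $\zeta$ large. Every $\zeta$-solution then has $\gamma^2\le\ell(0)/\zeta$, so w.h.p. $\epsilon\ge1-\gamma\ge1-\eta$. ∎
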